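# Multiple-Instance Learning of Real-Valued Geometric Patterns Beyond Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Scott (2000) gave an on-line agnostic algorithm for real-valued patterns of $k$ axis-aligned boxes in $\{1,\ldots,s\}^d$. If the best pattern has square loss $L$, their algorithm has loss at most $3L+O(dk\log s)$. Its efficient implementation needs a known list of box shapes and the 1-norm, and the exponent of its running time grows with $d$. We remove these restrictions and reduce the leading constant to 1. For disjoint boxes of arbitrary unknown shapes, each with its own unknown $p$-norm, we give a deterministic algorithm with loss
$$L+O\left(\sqrt{L\,dk\log s}+dk\log s\right),$$
where the hidden constant is absolute. After $n$ points have been seen, a trial takes $(2d)^{O(d^2)}(n\log s)^{O(1)}$ operations. Thus the problem is fixed-parameter tractable in the dimension, with no increase in the order of the loss. Allowing $\rho$ boxes to overlap multiplies the time by $\rho^{O(d)}$ and leaves the loss bound unchanged.

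**Keywords:** multiple-instance learning, real-valued labels, geometric patterns, Exponentiated Gradient algorithm, virtual weights, fixed-parameter tractability

## 1. Introduction

In the multiple-instance model of Dietterich et al. (1997), one label is attached to a whole bag of points. Goldman and Scott (2000) extended the model to real-valued labels. Their target is a set of $k$ boxes, taken to be disjoint in their main results. A point scores according to how centrally it lies in its box, and the label of a bag is the average score of its points. They run the unnormalized exponentiated gradient algorithm (EGU) with one attribute per box. Their main result (their Theorem 2) bounds the total square loss by
$$3\,(L+2dk\ln s-k+1).$$

There are up to $s^{2d}$ attributes, so the weights must be kept implicitly. Goldman and Scott do this for boxes of known shape under the 1-norm. They ask for efficient algorithms for arbitrary boxes, for other norms, and for membership functions drawn from an infinite family. They also note that their method is confined to small $d$. Indeed, it groups boxes by the subset of the $n$ observed points that they contain, and there can be $n^{\Theta(d)}$ groups.

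We answer all three questions with an algorithm whose running time is a function of $d$ times a polynomial of *fixed degree*. Its loss is at most $(1+\epsilon)L+O(dk\log s/\epsilon)$ for all $\epsilon\in(0,1]$ simultaneously. The bound does not depend on the number of trials or on the bag sizes. The algorithm is not told $k$, $L$, the shapes or the norms. On inputs of total size $N$, it runs in polynomial time for $d$ up to order $\sqrt{\log N/\log\log N}$.

Section 2 gives the model, and Section 3 explains the obstacles. Section 4 discusses earlier work, and Section 5 collects two standard bounds. The main theorem is stated and proved in Section 6. Sections 7 and 8 give extensions and open problems.

## 2. The Real-Valued Multiple-Instance Model

Let $S=\{1,\ldots,s\}$ with $s\ge2$. A *box* is a product of $d$ nonempty intervals of $S$. In trial $t$ the learner sees a nonempty finite bag $P_t$ of points of $S^d$ and predicts $\hat y_t\in[0,1]$. It then receives $y_t\in[0,1]$ and loses $(\hat y_t-y_t)^2$. The sequence $\mathcal S$ of trials is arbitrary. We put $n_t=|P_1|+\cdots+|P_t|$. Operations on real numbers, including square roots and exponentials, have unit cost.

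For a function $f$ on $S^d$, let $f(P)$ be its average over the bag $P$, and let
$$\mathrm{Loss}(f,\mathcal S)=\sum_t(f(P_t)-y_t)^2 .$$

Let $c$ be a box with center $\mathbf x^c$ and indicator function $1_c$. Its membership function under the $p$-norm, $1\le p\le\infty$, is
$$\mu_c(\mathbf x)=1_c(\mathbf x)\left(1-\frac{\|\mathbf x-\mathbf x^c\|_p}{\max_{\mathbf x'\in c}\|\mathbf x'-\mathbf x^c\|_p}\right),\tag{1}$$
with $\mu_c=1_c$ if $c$ is a single point. As in Equation (3) of Goldman and Scott, a pattern $C$ gives the bag $P$ the label $f_C(P)$, where $f_C=\sum_{c\in C}\mu_c$.

Our touchstone class is
$$\mathcal F(k,\rho)=\Big\{f=\sum_b u_b1_b\ :\ u_b\ge0,\ \ \sum_bu_b\le k,\ \ \max_{\mathbf x}f(\mathbf x)\le\rho\Big\},$$
where $b$ ranges over all boxes. Lemma 1 will show that $f_C\in\mathcal F(k,\rho)$ whenever $|C|\le k$ and no point lies in more than $\rho$ boxes of $C$. So $\rho=1$ covers disjoint patterns. Taking $\rho=k$ covers every nonnegative combination of the Goldman–Scott attributes with total weight at most $k$. There are at most $s^{2d}$ boxes, and we assume $1\le k\le s^{2d}$ throughout.

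## 3. Motivating Example

Consider the indicator of the box $\{2,\ldots,s-1\}^d$, where $s=2^\ell$. There are two natural ways to learn such a target without considering all boxes.

The first is to use only products of dyadic intervals. This box then breaks into $(2\ell-2)^d$ pieces, and the standard analysis pays for each piece. Both the time bound and the loss bound acquire a factor $\ell^{\Theta(d)}$.

The second is to round the faces to a coarse grid that adapts to the data. The box stays in one piece. However, a rounding error of $\delta$ in each of $T$ labels adds $\delta^2T$ to the loss, which is not bounded in terms of $L$.

Our algorithm has one component of each kind. A *coarse learner* uses small adaptive grids and pays $O(d\log s)$ per box, apart from a small rounding error. A *fine learner* represents the target exactly with many pieces. It is held responsible only for very small residuals, which reduces its cost in proportion. We combine the two predictions so that the rounding error cancels. Until the input is long enough to pay for time $\ell^{O(d^2)}$, both learners use shallow trees built from the data in place of the dyadic tree.

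## 4. Related Work

Virtual weights are due to Maass and Warmuth (1998). They obtain mistake bounds of optimal order for one box in variable dimension and for unions of boxes in constant dimension. Goldman et al. (2001) apply the technique to boolean geometric patterns, also in constant dimension. Tao et al. (2004) handle high-dimensional boolean bags in the batch setting with an approximate box-counting kernel. That approach does not give a loss bound of order $dk\log s$. With membership queries and noise-free boolean labels, disjoint boxes can be learned in any dimension (Beimel and Kushilevitz, 1998). Atıcı and Servedio (2008) give further query algorithms under the uniform distribution.

For a fixed norm, a loss bound of our order is known if time is ignored: one tunes an exponentiated gradient algorithm over all boxes (Kivinen and Warmuth, 1997). Averaging over all $s^{O(dk)}$ patterns even gives $L+O(dk\log s)$. Our contribution is to obtain the former bound in fixed-parameter time, and for a larger class. By contrast, computing the red-blue discrepancy of boxes, which reduces to fitting the best single box, is W[1]-hard in $d$ (Giannopoulos et al., 2012).

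We use several known ideas.

- The representation of norms in Lemma 1 is standard in extreme value theory (Falk, 2019).
- Our cells are those of range trees (Bentley, 1980), kept over dyadic intervals of time as in Daniely et al. (2015).
- Chen and Maass (1994) search separately for each face of a box, and Beimel and Kushilevitz (1998) refine a grid adaptively.
- Weight sharing and the mixing of past weights come from Herbster and Warmuth (1998) and Bousquet and Warmuth (2002).
- The fine learner uses the update of Cesa-Bianchi et al. (2007). It first filters labels and attributes through a linear predictor, much as the batch estimator of Chernozhukov et al. (2017) does.

## 5. Gradient Descent and Weighted Averages

Let $\mathbf a_t$ be vectors with $\|\mathbf a_t\|_2^2\le\Delta$, let $\xi=(\xi_t)$ be real labels, and let $0<\eta<1$. Gradient descent (GD) starts at $\mathbf g=\mathbf 0$ and predicts $G_t(\xi)=\mathbf g\cdot\mathbf a_t$. It then adds $(\eta/\Delta)(\xi_t-G_t(\xi))\mathbf a_t$ to $\mathbf g$. Note that $G_t(\xi)$ is a linear function of $\xi_1,\ldots,\xi_{t-1}$.

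**THEOREM 1.** *(a) (Cesa-Bianchi et al., 1996) For every vector $\mathbf v$,*
$$\sum_t(\xi_t-G_t(\xi))^2\le\frac1{1-\eta}\sum_t(\xi_t-\mathbf v\cdot\mathbf a_t)^2+\frac{\Delta}{\eta}\|\mathbf v\|_2^2 .$$

*(b) (Kivinen and Warmuth, 1999) Suppose the labels and the predictions of experts $j=1,2,\ldots$ lie in $[0,1]$. Average the predictions with weights proportional to $2^{-j}e^{-L_j/2}$, where $L_j$ is the loss of expert $j$ so far. For every $j$, the resulting loss exceeds that of expert $j$ by at most $2j\ln2$.*

To check the constants in (a), let $e$ and $e^*$ be the residuals of $\mathbf g$ and $\mathbf v$ in one trial. The quantity $(\Delta/\eta)\|\mathbf g-\mathbf v\|_2^2$ grows by at most $2e(e^*-e)+\eta e^2\le (e^*)^2/(1-\eta)-e^2$. Part (b) follows from the concavity of $e^{-(z-y)^2/2}$ in $z\in[0,1]$.

We also use the following consequence of $\ln x\le x$:
$$K\max\{0,\ln W\}\le W+K\ln K\qquad(K\ge1,\ W>0).\tag{2}$$

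## 6. The Algorithm

**THEOREM 2.** *There is a deterministic algorithm, given only $d$, $s$ and $\rho\ge1$, with the following guarantee. For every sequence of trials $\mathcal S$, every $k$ and every $f\in\mathcal F(k,\rho)$, its loss on $\mathcal S$ is at most*
$$\mathrm{Loss}(f,\mathcal S)+O\left(\sqrt{\mathrm{Loss}(f,\mathcal S)\,dk\log s}+dk\log s\right).$$
*Trial $t$ takes $(2d)^{O(d^2)}\rho^{O(d)}(n_t\log_2 s)^{O(1)}$ operations. All hidden constants are absolute. In particular, with $\rho=1$ the bound holds for every pattern of at most $k$ disjoint boxes, each of any shape and with any $p$-norm.*

### 6.1. Reduction to Indicators of Boxes

Goldman and Scott identify the varying denominator in (1) as the obstacle to arbitrary shapes. The following lemma moves it into the unknown coefficients.

**LEMMA 1.** *For every box $c$ and every $p\in[1,\infty]$, we have $\mu_c\in\mathcal F(1,1)$.*

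*Proof:* There is a nonnegative random vector $Z$ such that $\mathbb E\max_i|v_i|Z_i=\|\mathbf v\|_p$ for all $\mathbf v\in\mathbb R^d$.

- For $p=\infty$, take $Z=(1,\ldots,1)$.
- For $p=1$, take $d$ times a uniformly random coordinate vector.
- For $1<p<\infty$, take independent $Z_i$ with $\Pr[Z_i\le z]=\exp(-z^{-p})$. Then $\max_i|v_i|Z_i$ is distributed as $\|\mathbf v\|_pZ_1$. The mean of $Z_1$ is finite, and we rescale it to 1.

Assume $c$ is not a single point. Let $\omega_i=\max_{\mathbf x\in c}|x_i-x_i^c|$ and $Y=\max_i\omega_iZ_i$. The denominator in (1) is $\|\omega\|_p=\mathbb EY$. The set
$$b(Z,\theta)=\{\mathbf x\in c:\max_i|x_i-x^c_i|Z_i\le\theta\}$$
is a box or is empty. For $\mathbf x\in c$, the integral of $1_{b(Z,\theta)}(\mathbf x)$ over $0\le\theta\le Y$ equals $Y-\max_i|x_i-x_i^c|Z_i$. Hence
$$\mu_c=\frac1{\mathbb EY}\,\mathbb E\int_0^Y1_{b(Z,\theta)}\,d\theta .$$
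This is a nonnegative combination of indicators of boxes with total weight at most 1. □

From now on, fix $f=\sum_bu_b1_b\in\mathcal F(k,\rho)$. By enlarging $S$, assume $s=2^\ell$. We write boxes as $\prod_i(\alpha_i,\beta_i]$, with *thresholds* $\alpha_i,\beta_i\in\Theta=\{0,\ldots,s\}$. The *dyadic intervals* of $\{1,\ldots,2^j\}$ are those obtained from it by repeated halving.

### 6.2. Stages and Cells

Let $h=\lceil d^2\log_2(2\ell)\rceil$. The *early stage* consists of the trials with $n_t<2^h$, and the *late stage* consists of the rest. Learning starts afresh in each stage. Set
$$D=H=2h+1\ \text{ in the early stage},\qquad D=\ell+1,\ H=1\ \text{ in the late stage}.$$
In either stage, set
$$\Delta=D^{d+1},\qquad M=2^{(d+1)D},\qquad\sigma=(2D)^{-4d},\qquad R=\left\lceil(20\,d\rho\Delta\sigma^{-5})^2\right\rceil .$$
We use the early stage only if its parameters satisfy
$$\ell\ge dD^2+D\ln R.\tag{3}$$
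Otherwise all trials belong to the late stage.

Sections 6.2–6.5 concern a single stage, and we may assume there that $\ln k=O(dD)$. In the late stage this follows from $k\le s^{2d}$. In the early stage it holds if $k\le2^h$. If $k>2^h$, the loss of the whole early stage is below $k$, so Lemma 7 holds trivially.

A *snapshot* consists of one binary tree per axis. The leaves of a tree are intervals that partition $S$ in order, and each node is identified with the union of its leaves. A *cell* is a product of one node from each tree. Cells of different snapshots are regarded as distinct. A snapshot and its cells are *live* during a specified interval of trials.

The late stage has one snapshot, which is always live. Its trees are the full dyadic trees on $S$.

In the early stage, call a value *seen* on axis $i$ at time $t$ if it is the $i$th coordinate of a point in $P_1,\ldots,P_t$. The *atoms* of that axis are the seen singletons and the maximal dyadic intervals containing no seen value. They partition $S$, and there are at most $n_t(\ell+1)\le2^{2h}$ of them.

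For each dyadic interval $I$ of $\{1,\ldots,2^h\}$, one snapshot is live during $I$. It is built when the bag of trial $\min I$ arrives, using balanced trees over the atoms at that time. At most $h+1$ snapshots are live at once. Every interval of trials is a disjoint union of at most $2h\le H$ lifetimes.

In either stage the trees have at most $D$ levels. Each point therefore lies in at most $\Delta$ live cells, and the stage has at most $M$ cells in all. Define the attribute
$$a_{t,Q}=\begin{cases}1_Q(P_t)&\text{if the cell $Q$ is live in trial $t$,}\\0&\text{otherwise.}\end{cases}$$
Then $\|\mathbf a_t\|_2^2\le\|\mathbf a_t\|_1\le\Delta$.

**LEMMA 2.** *There is a vector $\mathbf v\ge\mathbf 0$ such that $f(P_t)=\mathbf v\cdot\mathbf a_t$ throughout the stage and*
$$\|\mathbf v\|_1\le U:=3dk\ell D(2D)^d .$$

*Proof:* It suffices to represent each $1_b$ with total weight at most $U/k$. A union of consecutive leaves is a disjoint union of at most $2D$ nodes. So a box whose sides are unions of leaves is a disjoint union of at most $(2D)^d$ cells. This settles the late stage.

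In the early stage, form $b^t$ from $b$ by moving each nonzero threshold to the largest element of its atom at time $t$. No comparison with a seen value changes, so $1_{b^t}(P_t)=1_b(P_t)$. The set $b^t$ is either empty or a box whose sides are unions of atoms at time $t$.

The atom containing a given threshold is dyadic and only shrinks, so it changes at most $\ell$ times. The stage thus splits into at most $2d\ell+1\le3d\ell$ intervals on which $b^t$ is constant. Split each of these into at most $D$ lifetimes, and on each lifetime decompose $b^t$ into cells of the corresponding snapshot. □

The next lemma encloses a box in cells without breaking it up. It is the only place where the bound $f\le\rho$ is used.

**LEMMA 3.** *Each box $b$ has a chain of at most $H$ cells, all containing $b$, whose lifetimes are consecutive and cover every trial of the stage in which the bag meets $b$. For each cell $Q$, the boxes whose chain includes $Q$ have total coefficient $\sum u_b\le\rho$.*

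*Proof:* In the early stage, take the interval of trials from the first bag that meets $b$ to the end of the stage, and split it into at most $H$ lifetimes. If no bag meets $b$, the chain is empty. In the late stage, take the single lifetime. In each corresponding snapshot, choose the product of the lowest nodes containing the sides of $b$.

Define the *pivot* of an internal node to be the last element of its left child, and that of a leaf to be its first element. If a chosen node is internal, the side of $b$ meets both children and so contains the pivot. If a chosen node is a leaf, it is a singleton and equals the side. (In the early stage this is because the side contains a seen value.)

Thus every box whose chain includes $Q$ contains the point $\mathbf x^Q$ formed by the pivots of $Q$. The coefficients of these boxes sum to at most $f(\mathbf x^Q)\le\rho$. □

### 6.3. The Fine Learner

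This learner has parameters $0<\eta\le1/12$ and $0<\lambda\le1$. It offers a prediction in every trial, but updates only in the trials that are *charged* to it. The decision to charge a trial may depend on its label. In this subsection, all sums over $t$ and all runs of GD are restricted to the charged trials.

Run GD on the vectors $\mathbf a_t$ with the labels $y=(y_t)$. For each cell $Q$, run another copy with the labels $a_Q=(a_{t,Q})_t$. Define the filtered attributes
$$\tilde a_{t,Q}=a_{t,Q}-G_t(a_Q).$$
Each cell has a weight $w_Q$, initially $1/M$. The learner computes
$$o_t=G_t(y)+\mathbf w_t\cdot\tilde{\mathbf a}_t$$
and predicts the point $z'_t$ of $[0,1]$ nearest to $o_t$.

Let $e_t$ be the point of $[-\lambda,\lambda]$ nearest to $o_t-y_t$. Put $\Gamma=\sqrt{\Delta/\eta}$ and $\kappa=1/(2\lambda\Gamma)$. The update multiplies $w_Q$ by $1-\kappa e_t\tilde a_{t,Q}$.

**LEMMA 4.** *If $L'$ is the loss of $f$ on the charged trials, then*
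$$\sum_t\min\{\lambda^2,(z'_t-y_t)^2\}\le\frac{L'}{1-\eta}+O\left(\frac{\lambda\,dk\ell}{\sigma\sqrt\eta}\right).$$

*Proof:* Applying Theorem 1(a) to $a_Q$, with the coordinate vector of $Q$ as comparator, gives $\sum_t\tilde a_{t,Q}^2\le\Gamma^2$. Hence $\sum_t(\kappa e_t\tilde a_{t,Q})^2\le1/4$. In particular, all weights stay positive.

Take $\mathbf v$ from Lemma 2 and put $o^*_t=G_t(y)+\mathbf v\cdot\tilde{\mathbf a}_t$. Let $\xi_t=y_t-f(P_t)$. By linearity, $y_t-o_t^*=\xi_t-G_t(\xi)$. Theorem 1(a) with comparator $\mathbf 0$ gives
$$\sum_t(o^*_t-y_t)^2\le L'/(1-\eta).\tag{4}$$

The final total weight satisfies $W\le1-\kappa\sum_te_t\,\mathbf w_t\cdot\tilde{\mathbf a}_t$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, each cell satisfies
$$-\kappa\sum_te_t\tilde a_{t,Q}\le\max\{0,\ln W\}+\ln M+\tfrac14 .$$
Multiply by $v_Q$, sum over $Q$, and apply (2) with $K=U$. Adding the bound on $W$ gives
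$$\kappa\sum_te_t(o_t-o_t^*)\le1+U\ln(UM)+U/4=O(UdD).\tag{5}$$
The last step uses $\ln k=O(dD)$ and $\ell\le2^D$.

Let $\phi(x)=x^2$ for $|x|\le\lambda$, and $\phi(x)=2\lambda|x|-\lambda^2$ otherwise. This function is convex, $\phi'(o_t-y_t)=2e_t$, and $\min\{\lambda^2,x^2\}\le\phi(x)\le x^2$. Since $|z'_t-y_t|\le|o_t-y_t|$, we get
$$\min\{\lambda^2,(z'_t-y_t)^2\}\le\phi(o_t-y_t)\le(o_t^*-y_t)^2+2e_t(o_t-o_t^*).$$
Sum over $t$ and use (4) and (5). The additive term is $O(\lambda\Gamma UdD)$, and
$$\Gamma UdD=\frac{3dk\ell}{\sqrt\eta}\cdot d\,D^{(d+5)/2}(2D)^d\le\frac{3dk\ell}{\sigma\sqrt\eta}.\qquad\square$$

### 6.4. The Coarse Learner

This learner predicts $z_t\in[0,1]$ and then receives a *feedback* value $r_t\in[-1,1]$. We first describe its grids and then its weights.

**Grids.** For each live cell $Q$ and each axis $i$, we keep a positive measure $\pi$ on $\Theta$ and a partition of $\Theta$ into intervals called *blocks*. Each block has a counter, which is 0 when the block is created.

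To *cut* an interval, repeatedly remove its longest prefix of measure at most $R^{-2}$. If that prefix is empty, remove the first element instead. Any two consecutive blocks so obtained have total measure above $R^{-2}$. An interval of measure $x$ therefore yields at most $2xR^2+1$ blocks. To *rebuild* a grid, normalize $\pi$ to total 1 and cut all of $\Theta$ anew.

When a cell is created, its measure on axis $i$ starts as the uniform probability measure. Unless this is the first trial of the stage, we add the average of the current axis-$i$ measures of all cells that were live in the preceding trial. We then rebuild, and call the resulting measure $\pi_Q^{\rm start}$.

A value $x$ *hits* the block $J$ if $\min J<x\le\max J$. A value hits at most one block, and never hits a singleton. On feedback $r_t$, the grid of $Q$ on axis $i$ is updated as follows.

1. Each $\mathbf x\in P_t\cap Q$ adds $|r_t|/|P_t|$ to the counter of the block hit by $x_i$, if there is one.
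2. While some counter is at least 1, *boost* the leftmost such block: multiply $\pi$ on it by $R$, and cut it. After every $R$th boost in the life of this grid, rebuild.

A block that is not a singleton has measure at most $R^{-2}$. So a boost adds at most $1/R$ to the total measure and at most $2R$ to the number of blocks. The total measure therefore stays in $[1,2]$, and the number of blocks is at most
$$q=\min\{5R^2,\ s+1\}.$$

Let $V_Q=\sum_t|r_t|a_{t,Q}$. For a threshold $\theta$ on a given axis, let $N_Q(\theta)$ count the replacements of its block, by a boost or a rebuild, after the creation of $Q$.

**LEMMA 5.** *For every chain and every threshold $\theta$ on any axis,*
$$\ln R\,\sum_QN_Q(\theta)\le\ln(6(s+1))+(H-1)\ln(3M)+\frac2{\sqrt R}\sum_QV_Q ,$$
*where the sums are over the cells of the chain.*

*Proof:* Each boost uses up a counter of at least 1. So the grid of $Q$ has at most $V_Q$ boosts, and $j\le V_Q/R$ rebuilds after the initial one.

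Suppose the block of $\theta$ is boosted $j'$ times. The final measure then satisfies $\pi_Q^{\rm end}(\theta)\ge R^{j'}2^{-j}\pi_Q^{\rm start}(\theta)$. Since $N_Q(\theta)=j+j'$ and $\ln2\le\ln R\le\sqrt R$,
$$N_Q(\theta)\ln R\le\ln\frac{\pi_Q^{\rm end}(\theta)}{\pi_Q^{\rm start}(\theta)}+\frac{2V_Q}{\sqrt R}.$$

The initial normalization divides by at most 3, so $\pi_Q^{\rm start}(\theta)\ge1/(3(s+1))$. If $Q'$ immediately precedes $Q$ in the chain, we also have $\pi_Q^{\rm start}(\theta)\ge\pi_{Q'}^{\rm end}(\theta)/(3M)$. Finally, $\pi_Q^{\rm end}(\theta)\le2$. The logarithms therefore telescope along the chain to the stated bound. □

**Weights.** A *candidate* $\gamma$ consists of a live cell $Q$ and a tuple $(A_1,B_1,\ldots,A_d,B_d)$, where $A_i$ and $B_i$ are blocks of the grid of $Q$ on axis $i$. Let $\gamma(P)$ be the fraction of $P$ that lies in
$$Q\cap\prod_i(\min A_i,\ \min B_i].$$
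When a cell is created, each of its candidates receives weight $w_0=1/(Mq^{2d})$. The total weight introduced during the stage is thus at most 1. The prediction is
$$z_t=\min\Big\{1,\ \sum_\gamma w_\gamma\,\gamma(P_t)\Big\}.$$

On feedback $r_t$, we first make the EGU update, multiplying each $w_\gamma$ by $\exp(-\eta r_t\gamma(P_t))$. We then update the grids.

Finally, consider each candidate with entries that have just been replaced. It divides its weight equally among all tuples obtained by substituting, for each such entry, any current block of the same grid. Weights arriving at a tuple are added to any weight it already has. This step preserves the total weight. When a cell ceases to be live, its weights are frozen and no longer enter the prediction.

**LEMMA 6.** *Suppose that $\sigma^2<\eta\le1/12$, and that $r_t\ge0$ whenever $z_t=1$. Then*
$$\sum_tr_t\,(z_t-f(P_t))\le\eta\sum_tr_t^2+\sigma^3\sum_t|r_t|+O(dk\ell/\eta).$$

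*Proof:* By convexity, the EGU update changes the total weight by at most $(e^{-\eta r_t}-1)\sum_\gamma w_\gamma\gamma(P_t)$. If this sum exceeds 1, then $r_t\ge0$. So in all cases the change is at most
$$(e^{-\eta r_t}-1)z_t\le-\eta r_tz_t+\eta^2r_t^2 .$$
The final total $W$ of live and frozen weights therefore satisfies
$$W\le1-\eta\sum_tr_tz_t+\eta^2\sum_tr_t^2.\tag{6}$$

Consider a box $b=\prod_i(\alpha_i,\beta_i]$. While a cell $Q$ of its chain is live, let $\gamma_{b,t}$ be the candidate of $Q$ with $\alpha_i\in A_i$ and $\beta_i\in B_i$ for all $i$. In trials not covered by the chain, put $\gamma_{b,t}(P_t)=0$. Define
$$g_t=\sum_bu_b\gamma_{b,t}(P_t),\qquad N=\sum_bu_b\sum_Q\sum_\theta N_Q(\theta),$$
where $Q$ ranges over the chain of $b$ and $\theta$ over the $2d$ thresholds of $b$. Lemmas 3 and 5, together with $\sum_{\text{all }Q}V_Q\le\Delta\sum_t|r_t|$, give
$$N\ln R\le2dk\big[\ln(6(s+1))+(H-1)\ln(3M)\big]+\frac{4d\rho\Delta}{\sqrt R}\sum_t|r_t|.\tag{7}$$

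Follow the weight of $\gamma_{b,t}$ through the life of one cell. It starts at $w_0$ and ends at most $W$. Apart from the EGU factors, it loses at most a factor $q$ for each replaced entry. Take logarithms, sum along the chains with coefficients $u_b$, and apply (2) with $K=kH$:
$$-\eta\sum_tr_tg_t\le W+kH\ln(kH/w_0)+N\ln q.\tag{8}$$

Next we bound the rounding error. Outside $Q$, both $b$ and $\gamma_{b,t}$ exclude every point. Inside $Q$, they can disagree on $\mathbf x$ only if some $x_i$ hits $A_i$ or $B_i$. Thus $|r_t|\,|\gamma_{b,t}(P_t)-1_b(P_t)|$ is at most the sum, over the $2d$ entries, of the amounts added to their counters in trial $t$.

A counter is below 1 at the start of a trial and gains at most 1 during it. So the successive blocks of $\theta$ receive at most $2(N_Q(\theta)+1)$ during the life of $Q$. It follows that
$$\sum_t|r_t|\,|g_t-f(P_t)|\le2N+4dkH.\tag{9}$$

Since $R\ge5$, we have $\ln q\le3\ln R$ and $\ln R\ge1$. Combining (6), (8) and (9) gives
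$$\sum_tr_t(z_t-f(P_t))\le\eta\sum_tr_t^2+\frac1\eta\Big[1+kH\ln(kH/w_0)+4dkH+5N\ln R\Big].$$
Now substitute (7). The coefficient of $\sum_t|r_t|$ is
$$\frac{20d\rho\Delta}{\eta\sqrt R}\le\frac{\sigma^5}\eta\le\sigma^3 .$$

It remains to show that the other terms in the bracket are $O(dk\ell)$. In the late stage this follows from $H=1$, $q\le s+1$ and $\ln(kM)=O(d\ell)$. In the early stage, $H=D$ and $\ln(kM)=O(dD)$. The terms are then $O\big(dk(\ell+dD^2+D\ln R)\big)$, which is $O(dk\ell)$ by (3). □

### 6.5. Combining the Learners

**LEMMA 7.** *For each $0<\eta\le1/12$, the two learners can be combined so that the loss in a stage is at most $(1+12\eta)L+O(dk\ell/\eta)$, where $L$ is the loss of $f$ in that stage.*

*Proof:* If $\eta\le\sigma^2$, use the fine learner alone with $\lambda=1$, and charge it with every trial. Since $1/\sigma\le1/\sqrt\eta$, Lemma 4 gives the claim.

Otherwise run both learners, with $\lambda=\sigma$. Predict the point $\hat y_t$ of the window $[z_t-\sigma^3,z_t+\sigma^3]$ nearest to $z'_t$. This point lies between $z_t$ and $z'_t$, and hence in $[0,1]$. Call the trial *fine* if
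$$|\hat y_t-y_t|\le\min\{\sigma,\ |z_t'-y_t|\},$$
and *coarse* otherwise. A fine trial is charged to the fine learner, and the coarse learner receives $r_t=0$. A coarse trial is not charged, and the coarse learner receives $r_t=\hat y_t-y_t$.

Let $L'$ and $L''$ be the losses of $f$ on the fine and coarse trials. By Lemma 4, our loss on the fine trials is at most $L'/(1-\eta)+O(dk\ell/\sqrt\eta)$.

We claim that every coarse trial satisfies
$$r_t(\hat y_t-z_t)+\sigma^3|r_t|\le2\eta r_t^2,\tag{10}$$
and that $r_t$ has the sign of $z_t-y_t$. There are two cases.

- Suppose $|r_t|>\sigma$. The left side of (10) is at most $2\sigma^3|r_t|\le2\sigma^2r_t^2\le2\eta r_t^2$. The sign claim follows from $|\hat y_t-z_t|<|r_t|$.
- Suppose $|\hat y_t-y_t|>|z'_t-y_t|$. Then $\hat y_t\ne z'_t$, so $\hat y_t$ is the endpoint of the window facing $z_t'$. Also, $y_t$ lies strictly beyond that endpoint. This gives the sign claim and $r_t(\hat y_t-z_t)=-\sigma^3|r_t|$, so the left side of (10) is 0.

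The sign claim shows that $r_t\ge0$ whenever $z_t=1$, so Lemma 6 applies. Adding (10) to its bound cancels the term $\sigma^3\sum_t|r_t|$ and leaves
$$\sum_tr_t(\hat y_t-f(P_t))\le3\eta\sum_tr_t^2+O(dk\ell/\eta).$$
In a coarse trial, convexity gives $r_t^2-(f(P_t)-y_t)^2\le2r_t(\hat y_t-f(P_t))$. Therefore
$$(1-6\eta)\sum_tr_t^2\le L''+O(dk\ell/\eta).$$
The sum on the left is our loss on the coarse trials. Since $1/(1-6\eta)\le1+12\eta$ and $L'+L''=L$, the lemma follows. □

### 6.6. Efficient Implementation

**LEMMA 8.** *For every $\eta$, trial $t$ of the algorithm of Lemma 7 takes $(2d)^{O(d^2)}\rho^{O(d)}(n_t\ell)^{O(1)}$ operations, with constants independent of $\eta$.*

*Proof:* The early trees have $O(n_t\ell)$ nodes each, and the late trees are kept implicitly. The live cells containing a point are listed by following its search paths.

Call a cell *touched* once its attribute has been nonzero. At most $n_t\Delta$ cells have been touched by trial $t$. An untouched cell has filtered attribute 0 and contributes to neither prediction. Its weights and grids are in their initial state, which is common to its snapshot. We therefore store only the touched cells and one initial state per snapshot. When measures are averaged, the untouched cells of a snapshot are counted by multiplicity.

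The fine learner then needs at most $n_t\Delta+1$ copies of GD, each on at most $n_t\Delta$ coordinates. The coarse learner needs at most $(5R^2)^{2d}$ candidates per touched cell.

Every measure is piecewise constant, with breakpoints only at the ends of blocks that have been boosted in some grid on the same axis. There are at most $\sum_QV_Q\le t\Delta$ boosts per axis. So each measure has $O(t\Delta)$ pieces, and cuts can be found by binary search.

A trial thus takes $(n_t\ell R^d)^{O(1)}$ operations. By the definition of $R$, this is
$$\rho^{O(d)}(2D)^{O(d^2)}(n_t\ell)^{O(1)}.$$
To bound the middle factor, we use $(\ln x)^a\le a^ax$ for $x,a\ge1$. There are three cases.

1. In the early stage, $D=O(d^2\ln(2\ell))$. Hence $(2D)^{O(d^2)}\le(2d)^{O(d^2)}\ell$.
2. In the late stage, if (3) holds, then $n_t\ge2^h\ge(2\ell)^{d^2}$. Since $2D\le(2\ell)^2$, we get $(2D)^{O(d^2)}\le n_t^{O(1)}$.
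3. If (3) fails, substituting the early-stage parameters gives $\ell=O(d^5\ln^2(2\ell)\ln(2\rho))$. As $\ln^2(2\ell)=O(\sqrt\ell)$, this implies $\ell=O(d^{10}\ln^2(2\rho))$. With $D=\ell+1$, we get $(2D)^{O(d^2)}\le(2d)^{O(d^2)}\rho$. □

*Proof of Theorem 2:* Let $L=\mathrm{Loss}(f,\mathcal S)$. Let $\mathcal A_j$ run the algorithm of Lemma 7 in each stage, with $\eta=2^{-j}/12$. There are at most two stages, so the loss of $\mathcal A_j$ is at most $(1+2^{-j})L+O(2^jdk\ell)$.

Let expert $j$ predict 0 in trials $t<j$ and follow $\mathcal A_j$ afterwards. This adds at most $j$ to its loss. Combine the experts by Theorem 1(b). For every $j\ge1$, the total loss is at most
$$L+2^{-j}L+O(2^jdk\ell).$$
Taking the least $j\ge1$ with $2^j\ge\sqrt{L/(dk\ell)}$ gives the stated bound.

In trial $t$, the experts $j>t$ have the same past loss and the same prediction. They act as a single expert of prior weight $2^{-t}$. So it suffices to simulate $\mathcal A_1,\ldots,\mathcal A_t$ on the trials so far, which multiplies the time in Lemma 8 by at most $t^2\le n_t^2$.

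The final assertion of the theorem follows from Lemma 1. □

## 7. Other Membership Functions and Aggregation Operators

The algorithm never evaluates a membership function. Theorem 2 therefore applies whenever each target component lies in $\mathcal F(1,1)$ and the sum of the components is at most $\rho$.

This class contains every unimodal function $g$ of one coordinate with values in $[0,1]$, because $g=\int_0^11_{\{g>\theta\}}\,d\theta$. It is closed under averages. It is also closed under products, since two boxes intersect in a box or not at all.

Hence the class contains all Gaussians of height at most 1 with diagonal covariance. It also contains the unnormalized linear functions in Section 8 of Goldman and Scott (2000), for every positive value of the ramp parameter. Each box may use a different, unknown function from these infinite families.

The aggregation operator may be any weighted average whose weights arrive with the bag. One uses those weights in the definition of $f(P)$ and in place of $1/|P_t|$ in the counters. The proofs are unchanged.

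## 8. Other Results and Future Directions

The term $dk\log s$ cannot be improved for $\mathcal F(k,1)$ when $k\le\sqrt s$ is an integer. Take $k$ disjoint slabs of width $\lfloor s/k\rfloor$ along the first axis, and anchor one box at the lowest corner of each. An adversary conducts a binary search for each of the $d$ upper faces of each box. It uses one-point bags on the axis-parallel lines through the corner, and always gives the label in $\{0,1\}$ farther from the prediction. The learner loses at least $(dk/4)\lfloor\log_2(s/k)\rfloor$, while some $f\in\mathcal F(k,1)$ loses nothing.

Our constants are large, and we make no claim that the algorithm is practical. It would be useful to reduce the factor $(2d)^{O(d^2)}$ to $2^{O(d)}$ while keeping the loss bound. Polynomial dependence on $d$ would give a polynomial-time mistake-bound algorithm for decision trees, since for $s=2$ a tree with $k$ leaves lies in $\mathcal F(k,1)$. We also do not know whether the factor $\rho^{O(d)}$ can be removed without increasing the loss.
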